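\documentclass[reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,mathrsfs,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\scL}{\mathscr{L}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
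\theoremstyle{definition}
\newtheorem{rmrk}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{How Many Initial Distributions Are Needed to Learn an Interaction Potential?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Messenger and Bortz proved that weak-form regression recovers a mean-field equation from $N$ particles at rate $N^{-1/2}$ when the model lies in a fixed finite library and a rank condition holds. We ask how much of this survives when the interaction potential is only known to be smooth. We consider particles in $\R^d$ with known constant diffusivity, started in a convex body $\cD$. The potential is even, not necessarily radial, and supported in $\cD-\cD$, and its gradient has $s\geq2$ bounded derivatives. Suppose that a bounded number of experiments use fewer than $|\cD-\cD|/(2|\cD|)$ distinct initial distributions, fixed in advance. We prove that the minimax $L^2$ error of the interaction force then has exact order $(\log N)^{-s}$, whatever these distributions are. In particular, for $d\geq 2$ no single initial distribution on $\cD$ gives a polynomial rate. The lower bound holds for complete labeled trajectories and is attained from sufficiently fine histograms. For a box the threshold equals $2^{d-1}$ and is sharp: an explicit family of $2^{d-1}$ distributions gives a polynomial rate. For $s>3d/2-1$ this family achieves $N^{-s/(2s+d+2)}$, which no other family improves.
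\end{abstract}

\maketitle

\section{Problem Statement}\label{sec:problem}

Consider $N\geq3$ particles in $\R^d$ that move during a fixed time interval $[0,T]$ according to
\begin{equation}\label{ips}
dX^{(i)}_t=-\left(\nabla K*\mu^N_t+\nabla V\right)(X^{(i)}_t)\,dt+dB^{(i)}_t,\qquad \mu^N_t:=\frac1N\sum_{i=1}^N\delta_{X^{(i)}_t},
\end{equation}
where the $B^{(i)}$ are independent Brownian motions. Any known constant scalar diffusivity $\sigma>0$ reduces to this case by rescaling time. The particles start in a convex body $\cD$, meaning a compact convex set with nonempty interior. They may leave $\cD$, and they remain observed if they do. The set of possible initial displacements between particles is $\cS:=\cD-\cD$.

Fix an integer $s\geq2$ and constants $A,R>0$. The model class is
\[
\Theta:=\left\{(K,V):\ K\text{ even},\ \supp K\subset\cS,\ \supp V\subset[-R,R]^d,\ \nrm{K}_{W^{s+1,\infty}}\leq A,\ \nrm{V}_{W^{s+1,\infty}}\leq A\right\}.
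\]
A \emph{design} is a list $\bnu=(\nu_1,\dots,\nu_M)$ of probability measures on $\cD$. It specifies $M$ independent experiments, the $m$th of which has i.i.d.\ initial positions with law $\nu_m$. The design is deterministic and known. Its entries may be singular and may depend on $N$ and $M$. We write $q(\bnu)$ for the number of \emph{distinct} entries, so repeated trials of one experiment have $q(\bnu)=1$. Our problem is the following.

\medskip
\noindent\textbf{(Q)} Determine the order of the minimax risk
\[
\cR_N(\bnu):=\inf_{\widehat F}\ \sup_{(K,V)\in\Theta}\E\nrm{\widehat F-\nabla K}_{L^2(\cS)},
\]
where $\widehat F$ may use all $MN$ labeled continuous trajectories. In particular, find the least $q(\bnu)$ for which the risk can decay like a power of $N$ when $M$ is bounded.
\medskip

The relevant quantity is the volume ratio
\begin{equation}\label{qstar}
q_*:=\frac{|\cD-\cD|}{2|\cD|}\geq 2^{d-1}.
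\end{equation}
The inequality is that of Brunn and Minkowski, and equality holds when $\cD$ is centrally symmetric.

\section{Background}

Messenger and Bortz \cite{MB} learn mean-field equations from particle histograms by weak-form sparse regression (WSINDy). Their target regime is a small number of repeated trials with thousands of particles each. Their convergence result \cite[Theorem 4.1]{MB} bounds the least-squares coefficient error by $C(h+N^{-1/2}+\Delta t^\eta)$, where $h$ is the bin width, $\Delta t$ is the time step and $\eta$ is a H\"older exponent of the paths. It assumes that a finite library contains the true model and that the pseudoinverse of the regression matrix is bounded. The constant $C$ is proportional to that bound, whose dependence on the library and the initial distribution is left open.

Their formulation does not require $K$ to be radial, and it asks for $\nabla K$ on the whole difference set of the computational domain. As a result, each candidate kernel is evaluated on a grid $2^d$ times as large as the histogram grid \cite[Section 4.2]{MB}. In their paper this factor is a computational cost. We show that it also limits what any estimator can learn.

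For fixed $N$ and $M\to\infty$, radial kernels can be learned at the classical nonparametric rate under a coercivity condition \cite{WSL}. For large $N$ the problem becomes a deconvolution. Lang and Lu \cite{LL} analyze its identifiability and ill-posedness, and Della Maestra and Hoffmann \cite{DH} construct a consistent estimator of a localized interaction in the presence of an unknown external force. Logarithmic lower bounds are known for particular one-dimensional models \cite{BPP,BPZ}. Polynomial rates are known in one dimension under Fourier conditions on the invariant density \cite{ABPPZ}.

The work closest to problem \textbf{(Q)} is that of Nickl, Pavliotis and Ray \cite{NPR}. They observe noisy values of the mean-field density on the torus, and they obtain polynomial rates in every dimension from \emph{one} sufficiently rough initial density. The influence of the initial distribution on fractional particle systems is studied in \cite{frac}, and the design of informative control inputs in \cite{WWL}. These results suggest that logarithmic rates can be avoided by preparing the system well. In our setting a single preparation cannot do this when $d\geq2$. We know of no earlier logarithmic lower bound that holds for all initial distributions on a given domain, and of no earlier sharp count of the distributions needed.

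Several of our tools are borrowed. The dimension count in Section \ref{sec:lower} is in the spirit of Landau's density conditions \cite{Lan} and of equation counting in multichannel deconvolution \cite{HB}. The sampling kernel is of the type used by Helms and Thomas \cite{HT}, and the entropy estimate follows the method of Jabin and Wang \cite{JW}. Our estimators minimize the self-test loss of \cite{GLL,WL}. Polynomial extrapolation was used for compactly supported deconvolution by Meister \cite{Mei}.

\subsection{Contributions}

In the setting of Section \ref{sec:problem} we prove the following.
\begin{enumerate}[label=(\Roman*)]
\item Every design with $q(\bnu)<q_*$ has $\cR_N(\bnu)\gtrsim(\log N+M^{1/(2s+d)})^{-s}$, even if $V=0$ is known (Theorem \ref{thm:lower}). For these designs and an explicit well-conditioned library of $J$ kernels, the constant in any uniform $N^{-1/2}$ error bound grows at least like $\exp(cJ^{1/d})$ (Corollary \ref{cor:library}).
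\item For every design, a weak-form estimator attains $(\log N)^{-s}$ from histograms with polynomially small $h$ and $\Delta t$, with $V$ unknown (Theorem \ref{thm:hist}). This is therefore the exact rate when $q(\bnu)<q_*$ and $M\leq(\log N)^{2s+d}$.
\item If $\cD$ is a box or a triangle, an explicit design with $q(\bnu)=q_*$ gives a polynomial rate. For $s>3d/2-1$ and $q_*\leq M\leq N$ its minimax risk has order $(MN)^{-s/(2s+d+2)}$, which is optimal among all designs (Theorem \ref{thm:sharp} and Section \ref{sec:examples}).
\end{enumerate}

\subsection{Paper Organization}

Section \ref{sec:mf} collects the mean-field estimates and weak-form identities that we need. Section \ref{sec:lower} proves the lower bounds and Section \ref{sec:alg} the upper bounds. Section \ref{sec:examples} evaluates the threshold for specific domains, and Section \ref{sec:discussion} discusses limitations.

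\section{Review of mean-field theory}\label{sec:mf}

Constants $c,C,n_0>0$ may change from line to line. Unless stated otherwise they depend only on $d,s,A,R,T$ and $\cD$. We write $\Gamma_t$ for the centered Gaussian density with covariance $tI$, $\cF f(\xi)=\int e^{-\ii\xi\cdot x}f(x)\,dx$ for the Fourier transform, $\lan\varphi,\rho\ran=\int\varphi\,d\rho$, and $W_1$ for the Wasserstein distance. The \emph{spectrum} of $f$ is the support of $\cF f$.

Let $\theta^\star=(K^\star,V^\star)\in\Theta$ be the true model and let $\nu$ be an initial law on $\cD$. The mean-field limit $\mu_t$ is the law of the solution of
\[
d\bar X_t=b_t(\bar X_t)\,dt+dB_t,\qquad b_t=-\nabla K^\star*\mu_t-\nabla V^\star,\qquad \bar X_0\sim\nu;
\]
see \cite{Szn}. It solves $\partial_t\mu_t=\frac12\Delta\mu_t-\nabla\cdot(b_t\mu_t)$. The drift is bounded and Lipschitz, uniformly over $\Theta$. Aronson's two-sided Gaussian bounds for the fundamental solution \cite{Aro} therefore give
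\begin{equation}\label{aronson}
c\,\nu*\Gamma_{ct}\leq\mu_t\leq C\,\nu*\Gamma_{Ct},\qquad 0<t\leq T.
\end{equation}
Since $|\cF(b_t\mu_t)|\leq C$, Duhamel's formula also gives
\begin{equation}\label{decay}
|\cF\mu_t(\xi)|\leq e^{-t|\xi|^2/2}+C/|\xi|.
\end{equation}
We use propagation of chaos in the following standard form.

\begin{lemm}\label{lem:chaos}
For $t\leq T$, $r>d/2$ and $p\geq2$,
\[
\E W_1(\mu^N_t,\mu_t)\leq CN^{-1/(d+1)},\qquad \left(\E\nrm{\mu^N_t-\mu_t}_{H^{-r}}^p\right)^{1/p}\leq C_{p,r}N^{-1/2}.
\]
\end{lemm}

\begin{proof}
Let $\bar X^{(i)}$ be the mean-field process with the same initial position and Brownian motion as $X^{(i)}$. Put $b^N_t=-\nabla K^\star*\mu^N_t-\nabla V^\star$ and $y(t)=\nrm{X^{(i)}_t-\bar X^{(i)}_t}_{L^p(\Omega)}$, which does not depend on $i$. The Lipschitz bounds, and Hoeffding's inequality conditional on $\bar X^{(i)}_t$, give
\[
\nrm{b^N_t(X^{(i)}_t)-b_t(\bar X^{(i)}_t)}_{L^p(\Omega)}\leq Cy(t)+C_pN^{-1/2}.
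\]
By Gr\"onwall's lemma, both this quantity and $y(t)$ are at most $C_pN^{-1/2}$. An i.i.d.\ sample from a law with bounded third moment has expected $W_1$ error at most $CN^{-1/(d+1)}$ \cite[Theorem 1]{FG}. This proves the first claim.

For the second, let $e_\xi(x)=e^{-\ii\xi\cdot x}$, $Y_t=\lan e_\xi,\mu^N_t-\mu_t\ran$ and $S_t=\lan b^N_te_\xi,\mu^N_t\ran-\lan b_te_\xi,\mu_t\ran$. The coupling and Hoeffding's inequality give $\nrm{S_t}_{L^p(\Omega)}\leq C_p(1+|\xi|)N^{-1/2}$ and $\nrm{Y_0}_{L^p(\Omega)}\leq C_pN^{-1/2}$. By It\^o's formula,
\[
Y_t=e^{-t|\xi|^2/2}Y_0-\ii\int_0^te^{-(t-t')|\xi|^2/2}\,\xi\cdot\Big(S_{t'}\,dt'+\frac1N\sum_ie_\xi(X^{(i)}_{t'})\,dB^{(i)}_{t'}\Big).
\]
The stochastic integral has quadratic variation at most $1/N$, and $|\xi|(1+|\xi|)\int_0^Te^{-t'|\xi|^2/2}dt'\leq C$. Hence $\nrm{Y_t}_{L^p(\Omega)}\leq C_pN^{-1/2}$ uniformly in $\xi$. Integrate $|Y_t|^2$ against $(1+|\xi|^2)^{-r}d\xi$ and apply Minkowski's inequality.
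\end{proof}

\subsection{Weak form}

For $\theta=(K,V)$ with $K$ even and a probability measure $\rho$, define
\[
\psi_\theta[\rho]=K*\rho+V,\qquad \cH_\theta(\rho)=\tfrac12\lan K*\rho,\rho\ran+\lan V,\rho\ran.
\]
For a curve of probability measures $\rho=(\rho_t)$ and $0<\tau\leq T$, define
\begin{align*}
\cE_\tau(\theta;\rho)^2&=\frac1\tau\int_0^\tau\lan|\nabla\psi_\theta[\rho_t]|^2,\rho_t\ran\,dt,\\
\scL_\tau(\theta;\rho)&=\cE_\tau(\theta;\rho)^2+\frac1\tau\Big(2\cH_\theta(\rho_\tau)-2\cH_\theta(\rho_0)-\int_0^\tau\lan\Delta\psi_\theta[\rho_t],\rho_t\ran\,dt\Big).
\end{align*}
The loss $\scL_\tau$ is a convex quadratic function of $\theta$. It uses neither particle labels nor derivatives of the data. Testing the mean-field equation against $\psi_\theta[\mu_t]$ gives
\[
\frac{d}{dt}\cH_\theta(\mu_t)=\lan\tfrac12\Delta\psi_\theta-\nabla\psi_\theta\cdot\nabla\psi_{\theta^\star},\mu_t\ran.
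\]
Completing the square, we obtain
\begin{equation}\label{excess}
\scL_\tau(\theta;\mu)-\scL_\tau(\theta^\star;\mu)=\cE_\tau(\theta-\theta^\star;\mu)^2.
\end{equation}

As a function of the particle positions, $\cH_\theta(\mu^N)$ has $i$th gradient $N^{-1}\nabla\psi_\theta[\mu^N](X^{(i)})$ and total Laplacian $\lan\Delta\psi_\theta[\mu^N],\mu^N\ran-\Delta K(0)/N$. Set $\scL^N_\tau(\theta;\rho)=\scL_\tau(\theta;\rho)+\Delta K(0)/N$. For each fixed $\theta\in\Theta$, It\^o's formula gives almost surely
\begin{equation}\label{excessN}
\scL^N_\tau(\theta;\mu^N)-\scL^N_\tau(\theta^\star;\mu^N)=\cE_\tau(\theta-\theta^\star;\mu^N)^2+\frac{2}{N\tau}\sum_i\int_0^\tau\nabla\psi_{\theta-\theta^\star}[\mu^N_t](X^{(i)}_t)\cdot dB^{(i)}_t.
\end{equation}

\section{Lower Bounds}\label{sec:lower}

The idea is as follows. Near the free system $K=V=0$, a kernel oscillating at frequency $n$ exerts a mean force only for a time of order $n^{-2}$, during which the particles barely move. An experiment with initial law $\nu$ therefore reveals little more than $\nabla K*\nu$ on $\cD$. An even function on $\cS$ has as many degrees of freedom as $q_*$ functions on $\cD$. With fewer than $q_*$ laws, a large space of kernels remains hidden.

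\subsection{Information in One Experiment}

Let $P_K$ be the law of all trajectories in one experiment with $V=0$ and initial law $\nu$. Define
\[
\cI(K,\nu):=\int_0^T\lan|\nabla K*\nu*\Gamma_t|^2,\nu*\Gamma_t\ran\,dt.
\]

\begin{lemm}\label{lem:kl}
If $(K,0)\in\Theta$, then $\KL(P_K\Vert P_0)\leq C\left(\nrm{\nabla K}_\infty^2+N\cI(K,\nu)\right)$.
\end{lemm}

\begin{proof}
We may assume $\beta:=\nrm{\nabla K}_\infty>0$. Let $H(t)$ be the relative entropy of the trajectories up to time $t$. Put $F_t=\nabla K*\nu*\Gamma_t$ and
\[
\zeta^i_t=\frac1N\sum_{j\neq i}\left(\nabla K(X^{(i)}_t-X^{(j)}_t)-F_t(X^{(i)}_t)\right).
\]
Since $\nabla K(0)=0$, Girsanov's theorem gives $H(0)=0$ and
\[
H'(t)=\frac12\sum_i\E_K|\nabla K*\mu^N_t(X^{(i)}_t)|^2\leq\sum_i\E_K|F_t(X^{(i)}_t)|^2+\sum_i\E_K|\zeta^i_t|^2.
\]
Under $P_0$ the positions at time $t$ are i.i.d.\ with law $\nu*\Gamma_t$. Given $X^{(i)}_t$, the summands of $\zeta^i_t$ are then independent, centered and bounded by $2\beta$. Hoeffding's inequality gives $\E_0\exp(cN|\zeta^i_t|^2/\beta^2)\leq2$. Also $|F_t|\leq\beta$ and $e^y\leq1+2y$ on $[0,1]$, so
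\[
\log\E_0\exp\Big(\beta^{-2}\sum_i|F_t(X^{(i)}_t)|^2\Big)\leq2N\beta^{-2}\lan|F_t|^2,\nu*\Gamma_t\ran.
\]
Apply the entropy inequality $\E_KY\leq H(t)+\log\E_0e^Y$ to each of these exponents. The result is
\[
H'(t)\leq C\beta^2(H(t)+1)+2N\lan|F_t|^2,\nu*\Gamma_t\ran.
\]
Since $\beta\leq C$, Gr\"onwall's lemma completes the proof.
\end{proof}

\subsection{Trial Function Library}

For $a>0$ let $\cD_a=\cD+[-a,a]^d$ and $\cS_{-a}=\{x:x+[-a,a]^d\subset\cS\}$. Let $q_0\geq 0$ be the largest integer strictly less than $q_*$. By \eqref{qstar} we can fix $\ep\in(0,1/10)$, depending only on $\cD$, such that
\begin{equation}\label{gap}
|\cS_{-2\ep}|>2q_0\gamma^d|\cD_{2\ep}|,\qquad\text{where }\gamma:=\frac{\pi+3\ep}{\pi-3\ep}.
\end{equation}
For a large integer $n$, let $p=\lfloor\ep^2n/e\rfloor$ and $\sinc u=(\sin u)/u$, and define
\[
\phi(u)=\sinc(\pi u)\,\sinc^2(\ep u)\,\sinc^p(\ep u/p),\qquad\Phi(y)=\prod_{l=1}^d\phi(y_l).
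\]

The transform $\cF\phi$ is the convolution of $\mathbf 1_{[-\pi,\pi]}$ with a probability density on $[-3\ep,3\ep]$. It equals $1$ for $|\xi|\leq\pi-3\ep$ and vanishes for $|\xi|\geq\pi+3\ep$. Its translates by $2\pi\Z$ sum to $1$, and at most two of them are nonzero at any point. Hence
\begin{equation}\label{riesz}
2^{-d}\leq\sum_{j\in\Z^d}|\cF\Phi(\xi+2\pi j)|^2\leq1.
\end{equation}

Let $\omega(y)=\prod_l(1+y_l^2)^{-1}$, and note that $\sum_{j\in\Z^d}\omega(y-j)\leq C$. For $|\alpha|\leq s+1$ and $n\geq n_0$ we have
\begin{equation}\label{tails}
|\partial^\alpha\Phi(y)|\leq C\omega(y)\ \text{ for all }y,\qquad|\partial^\alpha\Phi(y)|\leq Ce^{-cn}\omega(y)\ \text{ if }|y|_\infty\geq\ep n.
\end{equation}
To see this, use $|\sinc z|\leq e^{|\operatorname{Im}z|}\min(1,1/|z|)$. On the complex unit disc about a real point $u$ it gives $|\phi|\leq C/(1+u^2)$, with an additional factor $(2/e)^p$ if $|u|\geq\ep n\geq2$. Cauchy's estimates then give \eqref{tails}.

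The index set of the library is the symmetric set $\cJ=\Z^d\cap n\cS_{-2\ep}$, of size $J\asymp n^d$. For $\w\in\R^\cJ$ put
\[
z_j=\tfrac12(w_j+w_{-j})+\tfrac{\ii}{2}(w_j-w_{-j}),
\]
so that $z_{-j}=\bar z_j$, $|z|_2=|\w|_2$ and $|z|_\infty\leq|\w|_\infty$. Fix a smooth even function $\chi$ that is supported in $\cS$ and equals $1$ on $\cS_{-\ep}$. Define
\[
G_\w(x)=e^{8\ii nx_1}\sum_{j\in\cJ}z_j\Phi(nx-j),\qquad k_\w=\operatorname{Re}G_\w,\qquad K_\w=n^{-s-1}\chi k_\w.
\]
Since $G_\w(-x)=\overline{G_\w(x)}$, the potential $K_\w$ is even. It depends linearly on $\w$. The library $\mathbb L_n$ consists of the $J$ potentials given by the coordinate vectors, and it does not depend on the design.

\begin{lemm}\label{lem:library}
For $n\geq n_0$, $\w\in\R^\cJ$ and $t>0$:
\begin{enumerate}[label=(\roman*)]
\item $\nrm{K_\w}_{W^{s+1,\infty}}\leq C|\w|_\infty$ and $\nrm{\nabla K_\w}_\infty\leq Cn^{-s}|\w|_\infty$;
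\item $cn^{-s-d/2}|\w|_2\leq\nrm{\nabla K_\w}_2\leq Cn^{-s-d/2}|\w|_2$;
\item $\nrm{\nabla K_\w*\Gamma_t}_\infty\leq Cn^{-s}(e^{-cn^2t}+e^{-cn})|\w|_\infty$.
\end{enumerate}
In particular, $\cI(K_\w,\nu)\leq Cn^{-2s-2}|\w|_\infty^2$ for every probability measure $\nu$.
\end{lemm}

\begin{proof}
By \eqref{tails}, $\nrm{\partial^\alpha G_\w}_\infty\leq Cn^{|\alpha|}|\w|_\infty$ for $|\alpha|\leq s+1$. This gives (i). If $x\notin\cS_{-\ep}$ and $j\in\cJ$, then $|nx-j|_\infty>\ep n$. The second bound in \eqref{tails} therefore gives
\begin{equation}\label{cutoff}
\nrm{\nabla((1-\chi)k_\w)}_\infty+\nrm{\nabla((1-\chi)k_\w)}_2\leq Ce^{-cn}|\w|_\infty.
\end{equation}

The spectrum of $G_\w$ lies in $(8n,0,\dots,0)+[-4n,4n]^d$. Thus $G_\w$ is orthogonal to its complex conjugate, and the spectrum of $k_\w$ lies in the annulus $4n\leq|\xi|\leq Cn$. It follows that $\nrm{\nabla k_\w}_2\asymp n\nrm{G_\w}_2$. By Plancherel's theorem and \eqref{riesz}, $\nrm{G_\w}_2\asymp n^{-d/2}|\w|_2$. Together with \eqref{cutoff}, this proves (ii).

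Any bounded $f$ with spectrum in that annulus satisfies $\nrm{f*\Gamma_t}_\infty\leq Ce^{-cn^2t}\nrm{f}_\infty$ \cite[Lemma 2.4]{BCD}. Applying this to $\nabla k_\w$ and using \eqref{cutoff} proves (iii). Squaring (iii) and integrating in time gives the last claim.
\end{proof}

The next lemma improves the factor $n^{-2}$ in this bound on $\cI$ to $e^{-cn}$, on a subspace of proportional dimension.

\begin{lemm}\label{lem:hidden}
Let $q(\bnu)<q_*$ and $n\geq n_0$. There is a linear subspace $E\subset\R^\cJ$ with $\dim E\geq cn^d$ such that
\[
\cI(K_\w,\nu_m)\leq Cn^{-2s}e^{-cn}|\w|_\infty^2\qquad\text{for all }\w\in E\text{ and }1\leq m\leq M.
\]
The constants do not depend on the design.
\end{lemm}

\begin{proof}
Let $E$ be the set of $\w$ satisfying
\begin{equation}\label{constraints}
(G_\w*\nu_m)\left(\frac{j}{\gamma n}\right)=0\qquad\text{for all }j\in\Z^d\cap\gamma n\cD_{2\ep}\text{ and all }m.
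\end{equation}
Each lattice point imposes two real linear conditions for each distinct law. Counting lattice points in convex bodies and using \eqref{gap}, we get
\[
\dim E\geq\left(|\cS_{-2\ep}|-2q_0\gamma^d|\cD_{2\ep}|-o(1)\right)n^d\geq cn^d.
\]

Take $\w\in E$ with $|\w|_\infty=1$, let $\nu=\nu_m$, and set $u(x)=e^{-8\ii nx_1}(G_\w*\nu)(x)$. This function is integrable and bounded by $C$. Its spectrum lies in the centered cube of half-side $(\pi+3\ep)n=(\pi-3\ep)\gamma n$. Poisson summation and the properties of $\cF\Phi$ give the sampling formula
\[
u(x)=\sum_{j\in\Z^d}u\left(\frac{j}{\gamma n}\right)\Phi(\gamma nx-j).
\]
If $x\in\cD_\ep$, then by \eqref{constraints} every nonzero term has $|\gamma nx-j|_\infty\geq\ep n$. By \eqref{tails}, $|u|+|\nabla u|\leq Ce^{-cn}$ on $\cD_\ep$. Since $k_\w*\nu=\operatorname{Re}(e^{8\ii nx_1}u)$, the estimate \eqref{cutoff} now gives
\[
|\nabla K_\w*\nu|\leq Cn^{-s}e^{-cn}\quad\text{on }\cD_\ep.
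\]

For $t\leq1/n$, the measure $\nu*\Gamma_{2t}$ has mass at most $2de^{-\ep^2n/4}$ outside $\cD_\ep$. Jensen's inequality and Lemma \ref{lem:library}(i) then give
\[
\lan|\nabla K_\w*\nu*\Gamma_t|^2,\nu*\Gamma_t\ran\leq\lan|\nabla K_\w*\nu|^2,\nu*\Gamma_{2t}\ran\leq Cn^{-2s}e^{-cn}.
\]
For $t\geq1/n$, Lemma \ref{lem:library}(iii) gives the same bound on the left-hand side. Integrating in time completes the proof.
\end{proof}

\subsection{Minimax Risk}

\begin{thm}\label{thm:lower}
For all $N\geq3$ and $M\geq1$, the following bounds hold, even if $V=0$ is known.
\begin{enumerate}[label=(\roman*)]
\item Every design with $q(\bnu)<q_*$ satisfies $\cR_N(\bnu)\geq c\left(\log N+M^{1/(2s+d)}\right)^{-s}$.
\item Every design satisfies $\cR_N(\bnu)\geq c\left((MN)^{1/(2s+d+2)}+M^{1/(2s+d)}\right)^{-s}$.
\end{enumerate}
\end{thm}

\begin{proof}
In case (i), let $E$ be given by Lemma \ref{lem:hidden} and let $\beta_n=e^{-cn}$. In case (ii), let $E=\R^\cJ$ and $\beta_n=n^{-2}$. In both cases $J':=\dim E\geq cn^d$.

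Vaaler's theorem \cite{Vaa} states that every section of $[-1,1]^J$ by a $J'$-dimensional linear subspace has volume at least $2^{J'}$. A Euclidean ball of radius $\sqrt{J'}/5$ in $E$ has volume at most $(2\pi e/25)^{J'/2}<1$. Hence a maximal $\sqrt{J'}/5$-separated subset $W$ of $E\cap[-1,1]^\cJ$ has at least $2^{J'}$ points.

By Lemma \ref{lem:library}(i), there is a constant $\alpha\in(0,1]$ such that $(\alpha K_\w,0)\in\Theta$ whenever $|\w|_\infty\leq1$. By Lemma \ref{lem:library}(ii), the forces $\alpha\nabla K_\w$ with $\w\in W$ are $cn^{-s}$-separated in $L^2(\cS)$. Let $\mathbf P_K$ be the joint law of all $M$ experiments. Lemmas \ref{lem:kl}--\ref{lem:hidden} give
\begin{equation}\label{kltotal}
\KL(\mathbf P_{aK_\w}\Vert\mathbf P_0)\leq Ca^2Mn^{-2s}(1+N\beta_n),\qquad\w\in W,\quad0\leq a\leq\alpha.
\end{equation}

Let $n$ be a large constant times the expression in parentheses in the claimed bound, rounded up. Then $n\geq n_0$, $J'\geq4$, and the right-hand side of \eqref{kltotal} is at most $\frac14J'\log2$. By Fano's inequality \cite{Tsy}, any rule for identifying $\w\in W$ has average error probability at least
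\[
1-\frac{\frac14J'\log2+\log2}{\log|W|}\geq\frac12.
\]
Applying this to the hypothesis nearest to $\widehat F$ gives $\cR_N(\bnu)\geq cn^{-s}$.
\end{proof}

The same construction applies to finite libraries, which are the setting of \cite{MB}.

\begin{cor}\label{cor:library}
Let $n\geq n_0$ and $q(\bnu)<q_*$. Every estimator $\widehat F$ satisfies
\[
\sup_{K\in\operatorname{span}\mathbb L_n,\ (K,0)\in\Theta}\E\nrm{\widehat F-\nabla K}_{L^2(\cS)}\geq c\min\left\{n^{-s},\ M^{-1/2},\ e^{cn}(MN)^{-1/2}\right\}.
\]
\end{cor}

\begin{proof}
In case (i) above, some $\w\in W$ has $|\w|_2\geq\sqrt{J'}/10$, so $\nrm{\nabla K_\w}_2\geq cn^{-s}$. Take
\[
a=c'\min\left\{1,\ n^s\left(M(1+N\beta_n)\right)^{-1/2}\right\}
\]
with $c'$ small. By \eqref{kltotal} and Pinsker's inequality, $\mathbf P_{aK_\w}$ and $\mathbf P_0$ are within $1/2$ in total variation. Le Cam's two-point argument bounds the risk below by $can^{-s}$.
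\end{proof}

For $M=1$ and $d\geq2$, an error bound $C'N^{-1/2}$ that holds over this class for all large $N$ therefore requires $C'\geq c\exp(cJ^{1/d})$. This happens although the forces in $\mathbb L_n$ have a Gram matrix of bounded condition number, by Lemma \ref{lem:library}(ii).

\section{Algorithm}\label{sec:alg}

Partition $\R^d$ into cubes of side $h$, and suppose that the particles are counted at times $0,\Delta t,2\Delta t,\dots,T$. Let $U^{(m)}_t$ be the normalized histogram of experiment $m$ at the last observation time not exceeding $t$. Our first estimator is
\begin{equation}\label{est1}
(\widehat K,\widehat V)\in\operatorname*{argmin}_{\theta\in\Theta}\ \frac1M\sum_{m=1}^M\scL_T(\theta;U^{(m)}).
\end{equation}
The class $\Theta$ is compact in the $C^2$ topology and the loss is continuous in that topology, so a measurable minimizer exists. We write $\mu^{N,m}$ and $\mu^{(m)}$ for the empirical and mean-field curves of experiment $m$.

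\subsection{Choice of Initial Distributions}

Call $a_1,\dots,a_q\in\cD$ a set of \emph{anchors} if
\begin{equation}\label{cover}
\cS=\bigcup_{j=1}^q\big((\cD-a_j)\cup(a_j-\cD)\big).
\end{equation}
Let $\lambda_\cD$ be the uniform probability measure on $\cD$. An \emph{anchored design} uses only the laws
\[
\tfrac12\delta_{a_j}+\tfrac12\lambda_\cD,\qquad1\leq j\leq q,
\]
and uses each in at least $M/(2q)$ experiments. This is possible for every $M\geq q$. The particles at the anchor generate a translate of the force, and the uniformly spread particles measure it. In statements about anchored designs, constants may also depend on $q$.

\subsection{Stability}

In this subsection $\vartheta=(k,v)$ is the difference of two elements of $\Theta$. We write $f=\nabla k$ and $g=\nabla v$, so that $\nabla\psi_\vartheta[\mu_t]=f*\mu_t+g$. Note that $f$ is odd, $\nrm{f}_1\leq C\nrm{f}_2$, and $\nrm{(f,g)}_{H^s}\leq C$.

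We first control the low frequencies of $f$ for an arbitrary initial law. Since $\cF\mu_t$ may have zeros, we divide by real exponential moments instead and then extrapolate.

\begin{lemm}\label{lem:low}
For every $\theta^\star\in\Theta$, every initial law on $\cD$ and every integer $n\geq n_0$,
\[
\sup_{|\xi|_\infty\leq n}|\cF f(\xi)|\leq e^{Cn}\cE_T(\vartheta;\mu)+Ce^{-n}\nrm{f}_2.
\]
\end{lemm}

\begin{proof}
Write $\cE=\cE_T(\vartheta;\mu)$ and take $n_0\geq4/T$. There are times $t_1\in[1/n,2/n]$ and $t_2\in[3/n,4/n]$ with
\begin{equation}\label{goodtimes}
\lan|f*\mu_{t_l}+g|^2,\mu_{t_l}\ran\leq nT\cE^2,\qquad l=1,2.
\end{equation}
The difference of these two fields is $u=f*(\mu_{t_2}-\mu_{t_1})$, which does not involve $g$.

Let $\Lambda_t(\zeta)=\int e^{\zeta\cdot x}d\mu_t(x)$. For $\zeta\in[n,2n]^d$ and large $n$, It\^o's formula gives
\[
\partial_t\Lambda_t\geq\left(\tfrac12|\zeta|^2-C|\zeta|\right)\Lambda_t\geq\tfrac14n^2\Lambda_t.
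\]
Hence $\Lambda_{t_2}-\Lambda_{t_1}\geq\Lambda_{t_1}\geq\Lambda_0\geq e^{-Cn}$. Define the entire function $F(z)=\int e^{nz\cdot x}f(x)\,dx$. For real $z$ we have $\int e^{nz\cdot x}u(x)\,dx=F(z)(\Lambda_{t_2}-\Lambda_{t_1})(nz)$, so
\[
\sup_{[1,2]^d}|F|\leq e^{Cn}\int e^{2\sqrt d\,n|x|}|u(x)|\,dx.
\]

Split this integral at $|x|=\varrho$, where $\varrho\geq\varrho_0$ and $\varrho_0$ is a large constant. Inside the ball, \eqref{aronson} bounds both densities below by $e^{-C\varrho^2n}$, and we use \eqref{goodtimes} and the Cauchy--Schwarz inequality. Outside the ball, \eqref{aronson} and the compact support of $f$ give $|u(x)|\leq Cn^{d/2}e^{-cn|x|^2}\nrm{f}_1$. Thus
\begin{equation}\label{realcube}
\sup_{[1,2]^d}|F|\leq e^{C\varrho^2n}\cE+e^{-c\varrho^2n}\nrm{f}_2,
\end{equation}
with $c$ and $C$ independent of $\varrho\geq\varrho_0$.

Let $\kappa=\sup_{x\in\cS}|x|_1$, and let $P$ be the Taylor polynomial of $F$ at $0$ of degree $p-1$. Expanding the exponential in the definition of $F$ gives
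\[
|F(z)-P(z)|\leq\eta:=\nrm{f}_1e^{2\kappa n}(2e\kappa n/p)^p,\qquad z\in\mathbb C^d,\ |z|_\infty\leq2.
\]
By the Bernstein--Walsh inequality, a polynomial of degree at most $p$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|y|+\sqrt{|y|^2+1})^p$ at $y\in\mathbb C$. Applying this in each variable with $y=2z_l-3$, we obtain
\[
\sup_{z\in\mathbb C^d,\ |z|_\infty\leq1}|F(z)|\leq11^{dp}\Big(\sup_{[1,2]^d}|F|+2\eta\Big).
\]

Take $p=C_1n$, where the integer $C_1$ satisfies $C_1\geq2e^2\,11^d\kappa$ and $C_1\geq2\kappa+1$. Then $11^{dp}\eta\leq e^{-n}\nrm{f}_1$. Next choose the constant $\varrho$ in \eqref{realcube} so that $11^{dp}e^{-c\varrho^2n}\leq e^{-n}$. The result follows from $\cF f(\xi)=F(-\ii\xi/n)$.
\end{proof}

For a design and $0<\tau\leq T$, set
\[
\cN_\tau(\vartheta)^2:=\frac1M\sum_{m=1}^M\left(\cE_\tau(\vartheta;\mu^{(m)})^2+\cE_T(\vartheta;\mu^{(m)})^2\right).
\]

\begin{lemm}\label{lem:stab}
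The following bounds hold uniformly over $\theta^\star\in\Theta$.
\begin{enumerate}[label=(\roman*)]
\item For every design and every integer $n\geq n_0$, $\ \nrm{f}_2+\nrm{g}_2\leq e^{Cn}\cN_T(\vartheta)+Cn^{-s}$.
\item For an anchored design and $0<\tau\leq T$, $\ \nrm{f}_2+\nrm{g}_2\leq C\left(\cN_\tau(\vartheta)+\tau^{s/2}\right)$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $\mu$ be one of the mean-field curves. By \eqref{aronson}, $\mu_t\geq c$ on $[-R,R]^d$ for $t\in[T/2,T]$. Hence there is a time $t_*\in[T/2,T]$ with
\begin{equation}\label{gbound}
\nrm{g}_2\leq C\cE_T(\vartheta;\mu)+\nrm{f*\mu_{t_*}}_2\leq C\cE_T(\vartheta;\mu)+\nrm{f}_2.
\end{equation}
It therefore suffices to bound $\nrm{f}_2$.

(i) Plancherel's theorem and Lemma \ref{lem:low} give
\[
\nrm{f}_2\leq Cn^{d/2}\left(e^{Cn}\cE_T(\vartheta;\mu)+e^{-n}\nrm{f}_2\right)+Cn^{-s}.
\]
Absorb the middle term into the left-hand side and average over the experiments.

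(ii) Let $\mu$ start from $\nu=\frac12\delta_a+\frac12\lambda_\cD$, where $a$ is an anchor. For $x\in\cD$ and $0<t\leq T$, convexity shows that $\cD$ contains $x+\sqrt{t/T}\,(\cD-x)$. This set has volume at least $ct^{d/2}$ and lies within distance $C\sqrt t$ of $x$. So \eqref{aronson} gives $\mu_t\geq c$ on $\cD$ for all $0<t\leq T$. Consequently there is a time $t\in(0,\tau]$ with
\[
\nrm{f*\mu_t+g}_{L^2(\cD)}\leq C\cN_\tau(\vartheta).
\]
We also have $\nrm{f*(\mu_t-\nu)}_2\leq\nrm{\nabla f}_2\,\E|\bar X_t-\bar X_0|\leq C\sqrt\tau\nrm{\nabla f}_2$. Insert these bounds and the first inequality of \eqref{gbound} into the identity
\[
\tfrac12f(\cdot-a)=(f*\mu_t+g)-f*(\mu_t-\nu)-\tfrac12f*\lambda_\cD-g.
\]
This gives
\begin{equation}\label{tile}
\nrm{f}_{L^2(\cD-a)}\leq C\left(\cN_\tau(\vartheta)+\sqrt\tau\nrm{\nabla f}_2+\nrm{f*\lambda_\cD}_2+\nrm{f*\mu_{t_*}}_2\right).
\end{equation}

By \eqref{decay} and the Riemann--Lebesgue lemma, $|\cF\lambda_\cD(\xi)|+|\cF\mu_{t_*}(\xi)|\leq\varepsilon_n$ for $|\xi|_\infty>n$, where $\varepsilon_n\to0$ does not depend on $\theta^\star$ or $t_*$. By Lemma \ref{lem:low}, the last two norms in \eqref{tile} sum to at most
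\[
e^{Cn}\cN_\tau(\vartheta)+C\left(n^{d/2}e^{-n}+\varepsilon_n\right)\nrm{f}_2.
\]
Since $f$ is odd, \eqref{cover} gives $\nrm{f}_2^2\leq2\sum_j\nrm{f}^2_{L^2(\cD-a_j)}$. Sum \eqref{tile} over the anchors, and take $n$ to be a constant large enough to absorb the multiple of $\nrm{f}_2$. We obtain
\[
\nrm{f}_2\leq C\cN_\tau(\vartheta)+C\sqrt\tau\nrm{\nabla f}_2.
\]
Finally, $C\sqrt\tau|\xi|\leq\frac12+C'\tau^{s/2}|\xi|^s$, so the last term is at most $\frac12\nrm{f}_2+C''\tau^{s/2}$.
\end{proof}

\subsection{Convergence}

\begin{thm}\label{thm:hist}
Suppose that $\delta:=N^{-1/(d+1)}+h+\Delta t^{1/2}\leq1/2$. Uniformly over $\theta^\star\in\Theta$, the estimator \eqref{est1} satisfies
\[
\E\left[\nrm{\nabla\widehat K-\nabla K^\star}_2+\nrm{\nabla\widehat V-\nabla V^\star}_2\right]\leq
\begin{cases}
C\left(\log(1/\delta)\right)^{-s}&\text{for every design},\\
C\delta^{s/(2s+2)}&\text{for an anchored design}.
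\end{cases}
\]
\end{thm}

\begin{proof}
Binning moves mass by at most $\sqrt d\,h$, and $W_1(\mu_t,\mu_{t'})\leq C|t-t'|^{1/2}$. With Lemma \ref{lem:chaos}, this gives $\E W_1(U^{(m)}_t,\mu^{(m)}_t)\leq C\delta$ for all $t\leq T$.

Each term of $\scL_T(\theta;\rho)$ integrates a function against $\rho_t^{\otimes j}$ with $j\leq3$. Since $s\geq2$, these functions are Lipschitz, uniformly over $\Theta$. Therefore
\[
\E\sup_{\theta\in\Theta}\left|\scL_T(\theta;U^{(m)})-\scL_T(\theta;\mu^{(m)})\right|\leq C\delta.
\]
Let $\vartheta=(\widehat K,\widehat V)-\theta^\star$. The minimizing property and \eqref{excess} give $\E\,\cN_T(\vartheta)^2\leq C\delta$.

For the first bound, apply Lemma \ref{lem:stab}(i) with $n=\lfloor c'\log(1/\delta)\rfloor$, where $c'$ is small enough that $e^{Cn}\leq\delta^{-1/4}$. If $n<n_0$, the bound holds because $\Theta$ is bounded. For the second, note that $\cN_\tau^2\leq(T/\tau)\cN_T^2$ and apply Lemma \ref{lem:stab}(ii) with $\tau=T\delta^{1/(s+1)}$.
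\end{proof}

To reach the optimal exponent, we give extra weight to the short initial period in which the cluster at the anchor is still concentrated. Put $n=(MN)^{1/(2s+d+2)}$ and $\tau=Tn^{-2}$, and define
\begin{equation}\label{est2}
(\widetilde K,\widetilde V)\in\operatorname*{argmin}_{\theta\in\Theta}\ \frac1M\sum_{m=1}^M\left(\scL^N_\tau(\theta;\mu^{N,m})+\scL^N_T(\theta;\mu^{N,m})\right).
\end{equation}

\begin{thm}\label{thm:sharp}
Let $s>3d/2-1$ and $M\leq N$. For an anchored design, uniformly over $\theta^\star\in\Theta$,
\[
\E\left[\nrm{\nabla\widetilde K-\nabla K^\star}_2+\nrm{\nabla\widetilde V-\nabla V^\star}_2\right]\leq C(MN)^{-s/(2s+d+2)}.
\]
\end{thm}

\begin{proof}
Write $\nrm{(f,g)}_{(n)}=\nrm{(f,g)}_2+n^{-s}\nrm{(f,g)}_{H^s}$.

\emph{Step 1: the noise.} For fixed bounded vector fields $f$ and $g$, define
\[
Z(f,g)=\frac1{MN}\sum_{m,i}\int_0^T\left(\frac{\mathbf 1_{t\leq\tau}}{\tau}+\frac1T\right)(f*\mu^{N,m}_t+g)(X^{(i,m)}_t)\cdot dB^{(i,m)}_t.
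\]
The It\^o isometry gives $\E|Z(f,g)|^2\leq C\nrm{(f,g)}_\infty^2/(MN\tau)$.

Choose a cube $Q$ whose interior contains $\cS\cup[-R,R]^d$, and a smooth cutoff that is supported in $Q$ and equals $1$ on this union. Let $(f,g)$ be the gradient of an element of $\Theta-\theta^\star$. It equals the cutoff times its Fourier series on $Q$, with coefficients $c_j\in\mathbb C^{2d}$. The series converges uniformly because $s>d/2$. Hence $Z(f,g)=\sum_{j\in\Z^d}c_j\cdot Z_j$, where the random vectors $Z_j$ do not depend on $(f,g)$ and satisfy $\E|Z_j|^2\leq C/(MN\tau)$. The Cauchy--Schwarz inequality gives
\[
|Z(f,g)|\leq C\,\Xi\,\nrm{(f,g)}_{(n)},\qquad\Xi^2:=\sum_j\frac{|Z_j|^2}{1+|j/n|^{2s}},\qquad\E\,\Xi^2\leq\frac{Cn^d}{MN\tau}\leq Cn^{-2s}.
\]

When $\Xi<\infty$, the series $\sum_jc_j\cdot Z_j$ converges uniformly over $\Theta$ and is therefore continuous in $\theta$. Add \eqref{excessN} for the two horizons and average over $m$. By continuity, the resulting identity holds almost surely for all $\theta\in\Theta$ at once, with $Z$ given by this series.

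From now on let $\vartheta=(\widetilde K,\widetilde V)-\theta^\star$, with gradient $(f,g)$. Let $\widehat\cN_\tau$ be defined like $\cN_\tau$ with $\mu^{N,m}$ in place of $\mu^{(m)}$. The minimizing property gives
\begin{equation}\label{basic}
\widehat\cN_\tau(\vartheta)^2\leq2|Z(f,g)|\leq C\,\Xi\,\nrm{(f,g)}_{(n)}.
\end{equation}

\emph{Step 2: comparison with the mean field.} Since $s>3d/2-1$, we can choose $r\in(d/2,s]$ with $8r<2s+d+2$. In a given experiment let $D_t=\nrm{\mu^N_t-\mu_t}_{H^{-r}}$, which is at most $C$. Put $u=f*\mu_t+g$ and $u^N=f*\mu^N_t+g$. Then $\nrm{u^N-u}_\infty\leq CD_t\nrm{f}_{H^r}$. Since $H^r$ is an algebra,
\[
\lan|u|^2,\mu_t\ran\leq\lan|u|^2,\mu^N_t\ran+CD_t\nrm{u}_{H^r}^2\leq2\lan|u^N|^2,\mu^N_t\ran+CD_t\nrm{(f,g)}_{H^r}^2.
\]
Let $\bar D$ be the average over the experiments of $\tau^{-1}\int_0^\tau D_t\,dt+T^{-1}\int_0^TD_t\,dt$. Interpolation gives $\nrm{(f,g)}_{H^r}\leq Cn^r\nrm{(f,g)}_{(n)}$, so
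\begin{equation}\label{compare}
\cN_\tau(\vartheta)^2\leq2\widehat\cN_\tau(\vartheta)^2+C\bar Dn^{2r}\nrm{(f,g)}_{(n)}^2.
\end{equation}

\emph{Step 3: conclusion.} Lemma \ref{lem:stab}(ii), \eqref{basic} and \eqref{compare} give
\[
\nrm{(f,g)}_{(n)}^2\leq C_2\left(\Xi\,\nrm{(f,g)}_{(n)}+n^{-2s}+\bar Dn^{2r}\nrm{(f,g)}_{(n)}^2\right).
\]
On the event $C_2\bar Dn^{2r}\leq1/2$, it follows that $\nrm{(f,g)}_2\leq C(\Xi+n^{-s})$. This bound has expectation at most $Cn^{-s}$.

By Lemma \ref{lem:chaos} and Markov's inequality, the complementary event has probability at most $C_p(n^{2r}N^{-1/2})^p$. Since $M\leq N$, we have $n^{2r}\leq N^{4r/(2s+d+2)}$, and this exponent is less than $1/2$. For large $p$ the probability is therefore at most $C/N\leq Cn^{-s}$. The error is always bounded by $C$, which completes the proof.
\end{proof}

Combining the lower and upper bounds gives our answer to problem \textbf{(Q)}.

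\begin{cor}\label{cor:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $q(\bnu)<q_*$ and $M\leq(\log N)^{2s+d}$, then $\cR_N(\bnu)\asymp(\log N)^{-s}$, with constants independent of the design.
\item If $\bnu$ is anchored, $s>3d/2-1$ and $M\leq N$, then $\cR_N(\bnu)\asymp(MN)^{-s/(2s+d+2)}$. No design with $M$ experiments has a risk of smaller order.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), use Theorem \ref{thm:lower}(i) and Theorem \ref{thm:hist} with $h=1/N$ and $\Delta t=T/N$. Small values of $N$ are covered by the boundedness of $\Theta$. For (ii), use Theorems \ref{thm:lower}(ii) and \ref{thm:sharp}, noting that $M^{1/(2s+d)}\leq(MN)^{1/(2s+d+2)}$ when $M\leq N$.
\end{proof}

\section{Examples}\label{sec:examples}

The threshold $q_*$ is sharp whenever $\cD$ has a set of exactly $q_*$ anchors. In the following examples $M$ is bounded and $s\geq2$ is any integer.

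\subsection{Boxes}

Let $\cD=[0,1]^d$, so that $\cS=[-1,1]^d$ and $q_*=2^{d-1}$. As $a$ ranges over the $2^{d-1}$ vertices whose first coordinate is $0$, the cubes $\cD-a$ tile $\cS\cap\{x_1\geq0\}$. Their reflections tile the other half, so these vertices are anchors. The same argument applies to any box.

Thus \emph{$2^{d-1}$ distinct initial distributions are necessary and sufficient for a polynomial minimax rate on a box}. On an interval, the single law $\frac12\delta_0+\frac12\lambda_{[0,1]}$ suffices. On a square, every single law gives $(\log N)^{-s}$, while two suitable laws give $N^{-s/(2s+4)}$ when $s\geq3$. In three dimensions four laws are needed.

\subsection{Triangles}

If $\cD\subset\R^2$ is a triangle, then $\cS$ is a hexagon. It is tiled by the six triangles $\pm(\cD-a)$, where $a$ ranges over the vertices of $\cD$. Hence $q_*=3$ and the vertices are anchors. A triangle therefore needs three initial distributions where a square needs two, so the threshold depends on the shape of the domain as well as its dimension.

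\section{Discussion}\label{sec:discussion}

For $d\geq2$, repeated trials from one initial distribution on $\cD$ cannot extend the $N^{-1/2}$ rate of \cite{MB} to any polynomial rate over smooth kernels on $\cD-\cD$, unless the number of trials also grows polynomially. Particle labels, continuous observation and a different estimator do not change this conclusion. Varying the initial distribution does, and on boxes and triangles the number of distributions needed is exactly $q_*$. These results are compatible with the accurate recoveries reported in \cite{MB}, whose examples use small libraries of radial kernels. They are also compatible with \cite{NPR}, since the difference set of a torus is the torus itself.

The results have several limitations. The lower bound is a worst-case statement, and the hidden kernels are close to zero and depend on the design. It does not determine local rates near other kernels, and it does not cover designs chosen at random or in response to earlier experiments. It remains valid if the diffusivity is unknown or the positions are measured with noise, whereas our upper bounds assume a known diffusivity and no measurement noise. For $q(\bnu)<q_*$ and $M$ much larger than $(\log N)^{2s+d}$, we have not proved a matching upper bound. Finally, a disc has $q_*=2$ but no finite set of anchors, and we do not know how many initial distributions it requires.

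\end{document}
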